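# A short proof of the second order condition for metric subregularity of smooth-convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Tinh, extending a result of Gfrerer, proved a second order sufficient condition, together with a partial converse, for the metric subregularity of a system $0\in g(x)-F(x)$ in Banach spaces. Here $F$ has a closed convex graph, and $g$ is a $C^1$ mapping subject to two second order assumptions. We prove their theorem under the same assumptions, using only the separation of two convex sets and a geometric series. No variational principle, slope, subdifferential or coderivative is needed. The argument also removes the tangentiability and local compactness hypotheses from the last assertion of the theorem.

**Key Words.** Metric subregularity, second order condition, convex separation, contingent derivative.

**AMS subject classifications.** 47H04, 49J53, 90C31

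## 1 Introduction

A multifunction $H:X\rightrightarrows Y$ between metric spaces is *metrically subregular* at $(\bar x,\bar y)\in\operatorname{gph}H$ if, for some $\tau>0$,

$$d(x,H^{-1}(\bar y))\le\tau\, d(\bar y,H(x))\quad\text{for all } x \text{ near } \bar x. \tag{1}$$

This note concerns property (1) for the mixed smooth-convex system

$$0\in G(x):=g(x)-F(x), \tag{2}$$

in which $g$ is smooth and $F$ has a closed convex graph.

For constant $F$, a second order sufficient condition is due to Gfrerer [3, Theorem 5.4]. Ngai and Tinh [7, Theorem 13] extended it to (2), and this main result of their paper is the theorem proved here. (For the content of [3] we rely on the account in [7].) Their proof has three stages. The Ekeland principle gives a criterion in terms of the strong slope. A second application of that principle and a fuzzy sum rule turn it into a coderivative criterion. The resulting normals to $\operatorname{gph}F$ are then inserted into a second order estimate.

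Later, Benko, Červinka and Hoheisel [2] derived a related second order condition from directional pseudo-normality, a notion also studied by Bai, Ye and Zhang [1]. That derivation concerns finite unions of polyhedra in finite dimensions, and it too uses the Ekeland principle and subdifferential calculus.

Our starting point is that the second order condition does not require its functionals to be normal to $\operatorname{gph}F$ at any point. So there is no need to construct normals. If $G$ is not metrically subregular, there are points where the residual cannot be halved by a short step. At such a point a small open box misses $\operatorname{gph}F$, and any functional separating the two sets will do (Lemma 3). This replaces the first two stages above. It also shortens the third, because the margin of separation absorbs all errors that involve the residual. The same halving criterion shows that metric subregularity passes from $G$ to its contingent derivative when $X$ is a Banach space (Proposition 4).

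Several ingredients are borrowed. The iteration in Section 2 is that of Lyusternik [6] and Graves [4]; see Khanh, Kruger and Thao [5] for general versions and their use in place of the Ekeland principle. Separation followed by iteration is the classical way to prove that an operator is onto when its adjoint is bounded below [8, Theorem 4.13]. In Section 4, the comparison with a nearby point of the linearized solution cone and the construction used for the converse come from [7]. All of these steps are proved below.

The only result used without proof is the *separation theorem*: if $K$ and $U$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, then $\sup_K p\le\inf_U p$ for some nonzero continuous linear functional $p$.

We write $B(x,r)$ for an open ball, $\mathcal B_X$ for the closed unit ball, $\mathcal S_X$ for the unit sphere, and $\sigma_K(p):=\sup_{k\in K}\langle p,k\rangle$ for the support function. By convention, $\sup\emptyset=-\infty$ and $d(x,\emptyset)=+\infty$.

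## 2 A halving criterion on metric spaces

**Lemma 1.** *Let $X$ be a complete metric space and $Y$ a metric space. Let the graph of $H:X\rightrightarrows Y$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}H$. Suppose that there are $L,\delta>0$ such that, for every $(x,v)\in\operatorname{gph}H$ with $d(x,\bar x)<\delta$ and $0<d(v,\bar y)<\delta$, some $(x',v')\in\operatorname{gph}H$ satisfies*

$$d(x',x)\le L\,d(v,\bar y),\qquad d(v',\bar y)\le\tfrac12 d(v,\bar y). \tag{3}$$

*Then $H$ is metrically subregular at $(\bar x,\bar y)$.*

*Proof.* Decrease $\delta$ so that $\operatorname{gph}H$ has closed intersection with the product of the closed $\delta$-balls around $\bar x$ and $\bar y$. Let $d(x_0,\bar x)<\min\{\delta/2,2L\delta\}$, $v_0\in H(x_0)$ and $r:=d(v_0,\bar y)$. It suffices to find a point of $H^{-1}(\bar y)$ within distance $2Lr$ of $x_0$.

If $d(x_0,\bar x)\le 2Lr$, take $\bar x$. Otherwise $r<\delta$ and $2Lr<\delta/2$. Apply (3) repeatedly, keeping the pair fixed if $v_k=\bar y$, to obtain $(x_k,v_k)\in\operatorname{gph}H$ with

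$$d(v_k,\bar y)\le2^{-k}r,\qquad d(x_{k+1},x_k)\le2^{-k}Lr.$$

Every step is permitted, since $d(x_k,x_0)\le2Lr<\delta/2$. The sequence $(x_k)$ is Cauchy, and its limit is the required point. □

## 3 First order conditions for metric subregularity

From now on, $X$ is a real Banach space, $Y$ is a real normed space, and $F:X\rightrightarrows Y$ has a closed convex graph $K$. The mapping $g:X\to Y$ is of class $C^1$ near a solution $\bar x$ of (2). In particular, $\operatorname{gph}G$ is locally closed at $(\bar x,0)$. We put $A:=Dg(\bar x)$ and suppose throughout that the following holds.

**Assumption 1.** *For some $\eta>0$ and all $x,x'$ near $\bar x$,*

$$\|g(x)-g(x')-A(x-x')\|\le\eta\max\{\|x-\bar x\|,\|x'-\bar x\|\}\,\|x-x'\|.$$

Let $CG:=CG(\bar x,0)$ be the *contingent derivative* of $G$. Thus $v\in CG(u)$ means that $t_nv_n\in G(\bar x+t_nu_n)$ for some $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$. Its graph is a closed cone. Set $\mathcal C:=CG^{-1}(0)$.

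**Definition 2.** *A sequence $p_n=(x_n^*,y_n^*)\in X^*\times\mathcal S_{Y^*}$ is called critical if*

$$\langle p_n,(\bar x,g(\bar x))\rangle-\sigma_K(p_n)\to0\quad\text{and}\quad\|x_n^*+A^*y_n^*\|\to0.$$

**Normalization.** Replace $g$ and $F$ by

$$x\mapsto g(\bar x+x)-g(\bar x)-Ax,\qquad x\mapsto F(\bar x+x)-g(\bar x)-Ax.$$

This only translates the argument of $G$, so $CG$ and $\mathcal C$ are unchanged. The set $K$ becomes $J(K-(\bar x,g(\bar x)))$, where $J$ is the isomorphism $J(x,y):=(x,y-Ax)$. Old and new critical sequences correspond under $p\mapsto p\circ J^{-1}$, that is, under $(x^*,y^*)\mapsto(x^*+A^*y^*,y^*)$. In the rest of this section we may therefore assume that

$$\bar x=0,\qquad g(0)=0,\qquad A=0. \tag{4}$$

Then $(0,0)\in K$ and $\sigma_K\ge0$. A sequence is critical exactly when $\|y_n^*\|=1$, $\|x_n^*\|\to0$ and $\sigma_K(p_n)\to0$. Near the origin, Assumption 1 gives

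$$\|g(x)-g(x')\|\le\eta\max\{\|x\|,\|x'\|\}\,\|x-x'\|,\qquad\|g(x)\|\le\eta\|x\|^2. \tag{5}$$

If $(x,y)\in K$, then $g(tx)-ty\in G(tx)$ for $0<t\le1$, by convexity. Dividing by $t$ and letting $t\downarrow0$, we get

$$-y\in CG(x)\quad\text{for all }(x,y)\in K. \tag{6}$$

The next lemma is the main step.

**Lemma 3.** *Assume (4), and suppose that $G$ is not metrically subregular at $(0,0)$. Then there are points $(x_n,y_n)\in K$ tending to $(0,0)$ and a critical sequence $(p_n)$ such that*

$$\ell_n(x_n)\ge r_n/4>0,$$

*where $r_n:=\|g(x_n)-y_n\|$ and $\ell_n(x):=\langle p_n,(x,g(x))\rangle-\sigma_K(p_n)$.*

*Proof.* The hypothesis of Lemma 1 fails for $H=G$, $L=n$ and $\delta=n^{-3}$. Hence there is $(x_n,y_n)\in K$ with $\|x_n\|<n^{-3}$ and $0<r_n<n^{-3}$ such that

$$\|g(x)-y\|>r_n/2\quad\text{whenever }(x,y)\in K\text{ and }\|x-x_n\|\le nr_n.$$

Clearly $(x_n,y_n)\to(0,0)$. If $\|x-x_n\|\le nr_n$, then $\|x\|\le2n^{-2}$, so for large $n$, (5) gives $\|g(x)-g(x_n)\|\le2\eta r_n/n\le r_n/4$. After discarding finitely many indices, $K$ is therefore disjoint from the open box

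$$B(x_n,nr_n)\times B(g(x_n),r_n/4).$$

Let $p_n=(x_n^*,y_n^*)\ne0$ separate the two sets. Then

$$nr_n\|x_n^*\|+\tfrac14r_n\|y_n^*\|\ \le\ \ell_n(x_n)\ \le\ \langle y_n^*,g(x_n)-y_n\rangle\ \le\ r_n\|y_n^*\|.$$

The first inequality expresses the separation, and the second holds because $(x_n,y_n)\in K$. It follows that $y_n^*\neq0$, so we can scale $p_n$ to have $\|y_n^*\|=1$. Now $\|x_n^*\|\le1/n$ and $\ell_n(x_n)\ge r_n/4$. Finally, $0\le\sigma_K(p_n)\le\langle p_n,(x_n,g(x_n))\rangle\to0$, so $(p_n)$ is critical. □

In [7, Propositions 10 and 11], the following implication is obtained when $X$ is reflexive, or when $G^{-1}(0)$ is tangentiable at $\bar x$ with a locally compact tangent cone. For system (2) on a Banach space, neither restriction is needed.

**Proposition 4.** *If $G$ is metrically subregular at $(\bar x,0)$, then $CG$ is metrically subregular at $(0,0)$.*

*Proof.* Assume (4), and let $G$ satisfy (1) with constant $\tau$. Given $v\in CG(u)$ with $v\ne0$, take $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$ with $t_nv_n\in G(t_nu_n)$. For large $n$ there is $x_n\in G^{-1}(0)$ with $\|x_n-t_nu_n\|\le2\tau t_n\|v\|$. Put

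$$u_n':=x_n/t_n,\qquad v_n':=-g(x_n)/t_n.$$

Since $(x_n,g(x_n))\in K$, relation (6) and homogeneity give $v_n'\in CG(u_n')$. For large $n$ we have $\|u_n'-u\|\le3\tau\|v\|$, and $\|v_n'\|\le\eta t_n\|u_n'\|^2\to0$ by (5). So Lemma 1 applies to $CG$ with $L=3\tau$. □

## 4 Second order conditions for metric subregularity

We state the theorem in the original coordinates, without assuming (4).

**Assumption 2.** *The limit*

$$g''(u):=\lim_{t\downarrow0}\frac{2}{t^2}\,[g(\bar x+tu)-g(\bar x)-tAu]$$

*exists for $u\in\mathcal C$, uniformly on bounded subsets of $\mathcal C$.*

**Definition 5** ([3]; see [7, Definition 12]). *Let $\xi\ge0$. A multifunction $\mathcal A:\mathcal C\cap\mathcal S_X\rightrightarrows X\times Y$ is an inner second order approximation mapping for $K$ at $(\bar x,g(\bar x))$, with respect to $(I_X,A)$ and $\xi$, if*

$$d\Big((\bar x,g(\bar x))+t(u,Au)+\tfrac{t^2}2w,\ K+t^2\xi\,(I_X,A)\mathcal B_X\Big)=o(t^2)\quad\text{as }t\downarrow0, \tag{7}$$

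*uniformly in $u\in\mathcal C\cap\mathcal S_X$ and $w\in\mathcal A(u)$. When this holds for some $\xi\ge 0$, we call $\mathcal A$ an inner approximation.*

For such an $\mathcal A$ and for $p=(x^*,y^*)$, write

$$Q_{\mathcal A}(p):=\sup_{u\in\mathcal C\cap\mathcal S_X}\big\{\langle y^*,g''(u)\rangle-\sigma_{\mathcal A(u)}(p)\big\}.$$

**Theorem 6** (cf. Ngai and Tinh [7, Theorem 13]). *Let $X,Y,F,g$ be as in Section 3, and let Assumptions 1 and 2 hold.*

*1. Suppose that $CG$ is metrically subregular at $(0,0)$, and that some inner approximation $\mathcal A$ satisfies*

$$\liminf_{n\to\infty}Q_{\mathcal A}(p_n)<0\quad\text{for every critical sequence }(p_n). \tag{8}$$

*Then $G$ is metrically subregular at $(\bar x,0)$.*

*2. Suppose that $G$ is metrically subregular at $(\bar x,0)$. Then $CG$ is metrically subregular at $(0,0)$. If, in addition, there are $M,t_0>0$ with*

$$d(g(\bar x)+tAu,F(\bar x+tu))\le Mt^2\quad\text{for all }u\in\mathcal C\cap\mathcal S_X,\ 0<t<t_0, \tag{9}$$

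*then some inner approximation $\mathcal A$ satisfies $\liminf_{n\to\infty}Q_{\mathcal A}(p_n)\le0$ for every critical sequence $(p_n)$.*

*Proof.* The normalization of Section 3 leaves $g''$ and (9) unchanged. It replaces $\mathcal A(u)$ by $J\mathcal A(u)$ and $p$ by $p\circ J^{-1}$, which preserves (7) and the value $Q_{\mathcal A}(p)$. So we assume (4).

1\. Suppose that $G$ is not metrically subregular at $(0,0)$, and take $x_n,y_n,r_n,p_n,\ell_n$ from Lemma 3. We estimate $\ell_n$ from both sides at a point of $\mathcal C$ close to $x_n$.

By homogeneity, inequality (1) for $CG$ holds on all of $X$, with some constant $\kappa$. Hence $d(x_n,\mathcal C)\le\kappa\|y_n\|$ by (6). Choose $z_n\in\mathcal C$ with $e_n:=\|x_n-z_n\|\le\kappa\|y_n\|+r_n$, and put $t_n:=\|z_n\|$. Both $e_n$ and $t_n$ tend to $0$. Since $\|y_n\|\le r_n+\eta\|x_n\|^2$, we have

$$e_n\le(\kappa+1)r_n+2\kappa\eta(t_n^2+e_n^2),\qquad\text{and so}\qquad e_n=O(r_n+t_n^2).$$

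By (5), $|\ell_n(x_n)-\ell_n(z_n)|\le(\|x_n^*\|+\eta\max\{\|x_n\|,t_n\})\,e_n$, and the factor in parentheses tends to $0$. Thus, for some $\varepsilon_n\to0$ and all large $n$,

$$\ell_n(z_n)\ \ge\ r_n/4-\varepsilon_n(r_n+t_n^2)\ >\ -\varepsilon_nt_n^2. \tag{10}$$

As $\ell_n(0)=-\sigma_K(p_n)\le0$, this forces $t_n>0$. Let $u_n:=z_n/t_n\in\mathcal C\cap\mathcal S_X$.

By (8), after passing to a subsequence, there are $c>0$ and $w_n\in\mathcal A(u_n)$ with

$$\langle y_n^*,g''(u_n)\rangle-\langle p_n,w_n\rangle<-c.$$

By (7), the point $(z_n,0)+\frac12t_n^2w_n$ lies within $o(t_n^2)$ of $K+t_n^2\xi(\mathcal B_X\times\{0\})$. Since $(p_n)$ is bounded and $\|x_n^*\|\to0$, applying $p_n$ gives

$$\langle x_n^*,z_n\rangle+\tfrac12t_n^2\langle p_n,w_n\rangle\le\sigma_K(p_n)+o(t_n^2).$$

Also $g(z_n)=\frac12t_n^2g''(u_n)+o(t_n^2)$, by Assumption 2. These three relations yield

$$\ell_n(z_n)\le-\tfrac12c\,t_n^2+o(t_n^2),$$

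contradicting (10).

2\. The first assertion is Proposition 4. For the second, take $\mathcal A(u):=\{(0,g''(u))\}$. Every term in the supremum defining $Q_{\mathcal A}$ is then zero, so only (7) has to be checked.

Let $G$ satisfy (1) with constant $\tau$, and put $\xi:=\tau(M+\eta)+1$. For all sufficiently small $t>0$ and all $u\in\mathcal C\cap\mathcal S_X$, (5) and (9) give $d(0,G(tu))\le(M+\eta)t^2$. So there is $x\in G^{-1}(0)$ with $\|x-tu\|\le\xi t^2$, and

$$(tu,g(x))=(x,g(x))+(tu-x,0)\in K+t^2\xi(\mathcal B_X\times\{0\}).$$

The distance in (7) is therefore at most

$$\|g(x)-\tfrac12t^2g''(u)\|\le\eta(t+\xi t^2)\xi t^2+\|g(tu)-\tfrac12t^2g''(u)\|.$$

By Assumption 2, this is $o(t^2)$ uniformly in $u$. □

**Remark 7.** Theorem 6 contains all of [7, Theorem 13]. Part 1 is the same statement, except that $Y$ need not be complete. In part 2, [7] assumes that

$$\limsup_{t\downarrow0}\,t^{-2}d(g(\bar x)+tAu,F(\bar x+tu))$$

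is bounded on $\mathcal C\cap\mathcal S_X$, with uniform convergence, and this implies (9). The metric subregularity of $CG$ is asserted there under additional tangentiability and local compactness hypotheses, which are not used here. Taking $F$ constant gives the setting of [3].
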